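# STEP-LENGTH THRESHOLDS AND CYCLES OF A DAI-LIAO-LIKE PROJECTION METHOD FOR UNCONSTRAINED NONCONVEX MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The three-term Dai-Liao-like projection method of Muhammad, Tammer, Awwal and Elster solves every solvable Lipschitzian monotone equation, whatever initial step-length $\kappa$ its line search uses. We ask how far this extends to the unconstrained minimization of a nonconvex function that is bounded from below and has an $L$-Lipschitzian gradient. Let $c,t,r$ be the parameters of the search direction. Assume $t\le c$ and $L^2\ge r+3r^2$, and put $\Lambda=c+2\sqrt{L^2-r^2}$. If the two memory terms of the direction are deleted, the gradients tend to zero whenever $\kappa L\Lambda<2$. With the memory terms, whenever $\kappa L\Lambda>1$, we construct a smooth Polyak–Łojasiewicz function of three variables on which an open set of starting points is drawn to cycles of period three. Convergence theorems show that this bound is sharp up to the factor $\sqrt5$, and up to a factor $1+O(c^{-2})$ as $c\to\infty$ with the other parameters fixed. If $\kappa Lc\ge1$, such cycles occur in two variables and with arbitrarily small negative curvature.

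**Keywords.** Dai-Liao method; Nonconvex minimization; Periodic orbit; Projection method; Step-length threshold.

## 1. INTRODUCTION

Consider the unconstrained optimization problem

$$\min\{f(x):x\in\mathbb R^n\},\tag{1.1}$$

where $f$ is bounded from below and its gradient is Lipschitzian with constant $L>0$. The stationary points of $f$ are the solutions of

$$F(x)=0,\qquad F:=\nabla f.\tag{1.2}$$

One may therefore pass problem (1.1) to a solver for nonlinear equations, which never evaluates $f$. A large family of such solvers rests on the hyperplane projection of Solodov and Svaiter [1]. Given a direction $d_k$, a backtracking search starting from a step-length $\kappa>0$ selects $\alpha_k$, and one sets

$$w_k:=x_k+\alpha_kd_k,\qquad x_{k+1}:=x_k-\frac{\langle F(w_k),x_k-w_k\rangle}{\|F(w_k)\|^2}F(w_k).\tag{1.3}$$

Thus $x_{k+1}$ is the projection of $x_k$ onto the hyperplane through $w_k$ with normal $F(w_k)$.

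Building on the conjugate gradient parameter of Dai and Liao [2], Muhammad, Tammer, Awwal and Elster [3] proposed the three-term Dai-Liao projection (TDLP) method. It uses $d_0:=-F(x_0)$ and, for $k\ge1$,

$$d_k:=-\lambda_kF(x_k)+\frac{\langle F(x_k),\vartheta-ts\rangle}{\langle\eta,s\rangle}\,s+\frac{\langle s,F(x_k)\rangle}{\langle\eta,s\rangle}\,\vartheta,\qquad \lambda_k:=c+2\frac{\|\vartheta\|\|s\|}{\langle\eta,s\rangle}.\tag{1.4}$$

Here $c,t,r>0$, $s:=x_k-x_{k-1}$, $\vartheta:=F(x_k)-F(x_{k-1})+rs$, and

$$\eta:=\vartheta+\Big(1+\max\Big\{0,-\frac{\langle s,\vartheta\rangle}{\|s\|^2}\Big\}\Big)s.\tag{1.5}$$

We call the last two terms of $d_k$ the *memory terms*. It is proved in [3] that, if $F$ is monotone and Lipschitzian and has a zero, then the iterates converge to a zero for every $\kappa$.

Three features of [3] invite the question of what remains true without monotonicity. The method is motivated there by problem (1.1), with no convexity assumption. The maximum in (1.5) can be positive only when $F$ is not monotone. Finally, monotonicity is absent from the statement of [3, Theorem 2.1], although it is a standing assumption and is used in the proof.

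Recent analyses of the step (1.3) retain monotonicity. For example, Hamiss, Alshahrani and Syed [4] dispensed with Lipschitz continuity, and Yoon et al. [5] studied Polyak-type extragradient steps, both for monotone equations. Pethick et al. [6] treated a related projection scheme under the weak Minty condition, which the gradient in (1.1) need not satisfy. The closest positive result known to us is due to Nguyen et al. [7]. They proved descent of the extragradient method on nonconvex functions when the trial step-length stays below $1/L$ and the second step-length lies between it and $1/L$.

On the negative side, cycles have long been used to refute convergence; see Powell [8] for conjugate gradient methods and Goujaud, Dieuleveut and Taylor [9] for a systematic approach. As recalled in [9], a relative error $\varepsilon$ in the direction reduces the step-length bound of the gradient method only from $2/L$ to $2/(L(1+\varepsilon))$.

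In this paper, we show that the projection step behaves differently. For $d_k=-F(x_k)$, it decreases $f$ in the whole range $\kappa L<2$, which is twice the range of trial step-lengths in [7], and the constant $2$ is optimal. Now let $t\le c$ and $L^2\ge r+3r^2$. The memory terms have relative size $O(1/c)$, yet they remove at least half of the admissible range of $\kappa$, however large $c$ is. We locate the resulting threshold $\kappa^*$ within a factor $\sqrt5$. With the other parameters fixed, we also prove that

$$\frac1{\kappa^*L}=c+2\sqrt{L^2-r^2}+O(1/c)\qquad(c\to\infty).$$

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $e_1,\dots,e_n$ is the standard basis, and $x^{(i)}$ is the $i$th coordinate of $x$.

Section 2 contains the convergence theorems, and Section 3 the cycling examples. In Section 4 we combine them and apply them to the parameters used in [3]. Section 5 concludes.

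## 2. THE TDLP METHOD AND ITS CONVERGENCE WITHOUT MONOTONICITY

We first fix the setting and write (1.4) in matrix form.

**Definition 2.1.** A run of an algorithm *succeeds* if it stops at a zero of $F$ or generates an infinite sequence with $F(x_k)\to0$.

**Assumption 2.1.** The function $f:\mathbb R^n\to\mathbb R$ is differentiable and bounded from below, and $F=\nabla f$ is Lipschitzian with constant $L$.

Under this assumption, we have the standard inequality

$$f(x')\le f(x)+\langle F(x),x'-x\rangle+\tfrac L2\|x'-x\|^2.\tag{2.1}$$

For $s\neq0$ and $y\in\mathbb R^n$, put $\hat s:=s/\|s\|$, $v:=(y+rs)/\|s\|$, $a:=\langle v,\hat s\rangle$, $D:=1+\max\{a,0\}$, and

$$\lambda:=c+\frac{2\|v\|}{D},\qquad E:=\frac{\hat sv^T+v\hat s^T-t\hat s\hat s^T}{D},\qquad H(s,y):=\lambda I-E.\tag{2.2}$$

The matrix $H$ is continuous in $(s,y)$ and smooth where $a\ne0$. It is unchanged when $(s,y)$ is multiplied by a nonzero scalar. Since $\langle\eta,s\rangle=D\|s\|^2$, formula (1.4) reads $d_k=-H_kF(x_k)$, where

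$$H_k=\lambda_kI-E_k:=H\big(x_k-x_{k-1},F(x_k)-F(x_{k-1})\big).$$

**Remark 2.1.** Let $\nu$ be the maximum of $\|v\|/D$ subject to $\|v-r\hat s\|\le L$. Then $\nu\le L+r$. Put

$$\Lambda:=c+2\nu,\qquad \omega:=(2\nu+t)/c.$$

By the Lipschitz condition and the Cauchy–Schwarz inequality, for $k\ge1$,

$$c\le\lambda_k\le\Lambda,\qquad \|E_k\|\le2\nu+t\le\omega\lambda_k,\qquad cI\preceq H_k\preceq(\Lambda+2\nu+t)I.\tag{2.3}$$

**Remark 2.2.** If $L^2\ge r+r^2$, then $\nu=\sqrt{L^2-r^2}$. Indeed, the constraint reads $\|v\|^2\le L^2-r^2+2ra$. Since $r\le L^2-r^2$, its right-hand side is at most $(L^2-r^2)D^2$, with equality at $a=0$. The maximum defining $\nu$ is understood to be taken in dimension at least two, so this value is attained.

The algorithm of [3], without constraints and with zero tolerance, is as follows. Its line search comes from [10].

---

**Algorithm 1: TDLP**

**Input:** $x_0\in\mathbb R^n$, $\sigma,r,t,c,\kappa>0$, $\rho\in(0,1)$, $q\ge1$. Set $k:=0$.

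**Step 1:** If $F(x_k)=0$, stop. Otherwise take $d_0=-F(x_0)$ if $k=0$, and $d_k$ from (1.4) if $k\ge1$.

**Step 2:** Let $\alpha_k$ be the first $\alpha\in\{\kappa,\kappa\rho,\kappa\rho^2,\dots\}$ whose trial point $w=x_k+\alpha d_k$ satisfies

$$\langle F(w),x_k-w\rangle\ge\sigma\|x_k-w\|^2\|F(w)\|^{1/q}.\tag{2.4}$$

**Step 3:** Set $w_k:=x_k+\alpha_kd_k$. If $F(w_k)=0$, stop. Otherwise compute $x_{k+1}$ by (1.3), increase $k$ by one and return to Step 1.

---

For an iteration that does not stop, we write

$$G_k:=\|F(x_k)\|,\qquad u_k:=\frac{F(w_k)}{\|F(w_k)\|},\qquad \gamma_k:=\langle F(x_k),u_k\rangle,$$

$$z_k:=L\langle x_k-w_k,u_k\rangle,\qquad \ell_k:=\frac{L\|x_k-w_k\|}{G_k}.$$

**Lemma 2.1.** *Let Assumption 2.1 hold. Let Algorithm 1 be run with any directions satisfying $\langle F(x_k),d_k\rangle\le-c_1G_k^2$ and $\|d_k\|\le c_2G_k$, where $c_1,c_2>0$. Then Step 2 terminates, and the following assertions hold:*

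*(i) $0<z_k\le\ell_kG_k$, $\;x_{k+1}=x_k-z_ku_k/L$, and*

$$L\big(f(x_k)-f(x_{k+1})\big)\ge z_k(\gamma_k-z_k/2);\tag{2.5}$$

*(ii) if $\ell_k<1$, then $\gamma_k\ge\sqrt{1-\ell_k^2}\,G_k$;*

*(iii) if the run is infinite and $z_k\to0$, then $G_k\to0$.*

*Proof.* Every trial point satisfies $\|F(w)\|\le CG_k$, where $C:=1+\kappa c_2L$. If it violates (2.4), the Lipschitz condition gives

$$\langle F(x_k),x_k-w\rangle<\big(L+\sigma\|F(w)\|^{1/q}\big)\|x_k-w\|^2.\tag{2.6}$$

The left-hand side is at least $(c_1/c_2)G_k\|x_k-w\|$. Hence Step 2 terminates, and $\|x_k-w_k\|\ge\phi(G_k)$, where

$$\phi(G):=\min\Big\{\kappa c_1G,\ \frac{\rho c_1G}{c_2(L+\sigma(CG)^{1/q})}\Big\}.$$

By (2.4) and $q\ge1$,

$$z_k\ge L\sigma\,\phi(G_k)^2(CG_k)^{1/q-1}>0.\tag{2.7}$$

(i) The remaining claims follow from the Cauchy–Schwarz inequality, (1.3) and (2.1).

(ii) Expanding $\|F(w_k)-F(x_k)\|^2\le\ell_k^2G_k^2$ gives

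$$2\gamma_k\ge\|F(w_k)\|+\frac{(1-\ell_k^2)G_k^2}{\|F(w_k)\|}\ge2\sqrt{1-\ell_k^2}\,G_k.$$

(iii) The lower bound in (2.7) is a positive continuous function of $G_k>0$. At infinity it behaves like a positive multiple of $G_k^{1-1/q}$. It is therefore bounded away from zero on $[\varepsilon,\infty)$ for every $\varepsilon>0$. $\square$

In particular, $x_{k+1}\ne x_k$. By (2.3) and induction, TDLP is well defined and Lemma 2.1 applies to it. We first treat directions without memory terms.

**Theorem 2.1.** *Let Assumption 2.1 hold. In Algorithm 1, replace (1.4) by $d_k=-\mu_kF(x_k)$, where $0<\underline\mu\le\mu_k\le\overline\mu$. If $\kappa L\overline\mu<2$, then every run succeeds. In particular, this holds for $d_k=-\lambda_kF(x_k)$ when $\kappa L\Lambda<2$.*

*Proof.* For $k\ge1$, we have $z_k=L\alpha_k\mu_k\gamma_k$. Thus (2.5) yields

$$L\big(f(x_k)-f(x_{k+1})\big)\ge\Big(\frac1{\kappa L\overline\mu}-\frac12\Big)z_k^2.$$

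Since $f$ is bounded from below, $z_k\to0$ in every infinite run, and Lemma 2.1(iii) applies. $\square$

With the memory terms, $\gamma_k$ need not be positive. In part (b) below, a possible increase of $f$ is charged to the preceding iteration.

**Theorem 2.2.** *Let Assumption 2.1 hold. Every run of TDLP succeeds under either of the following conditions:*

*(a) $\kappa L(\Lambda+2\nu+t)<2/\sqrt5$;*

*(b) $\omega\le1/10$ and $\kappa L\Lambda\,(1+40\omega^2/\rho)\le1$.*

*Proof.* Consider an infinite run. It suffices to prove that $\sum z_k^2<\infty$.

(a) Put $\ell:=\kappa L(\Lambda+2\nu+t)$. For $k\ge1$, we have $\ell_k\le\ell$ by (2.3). Lemma 2.1 gives $\gamma_k\ge z_k\sqrt{1-\ell^2}/\ell$. Since $\sqrt{1-\ell^2}/\ell>1/2$, summing (2.5) proves the claim.

(b) For $k\ge1$, let $b_k:=L\alpha_k\lambda_k\le\kappa L\Lambda\le1$. From $x_k-w_k=\alpha_k(\lambda_kI-E_k)F(x_k)$ and (2.3), we obtain

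$$|\gamma_k-z_k/b_k|\le\omega G_k,\qquad\text{and hence}\qquad\gamma_k\ge z_k-\omega G_k.\tag{2.8}$$

We show that, for $k\ge2$,

$$L\big(f(x_k)-f(x_{k+1})\big)\ge\frac{z_k^2}{6}-\frac{z_{k-1}^2}{16}.\tag{2.9}$$

If $\ell_k^2\le1-4\omega^2$, then $\gamma_k\ge2\omega G_k$ by Lemma 2.1(ii). So $z_k\le\frac32\gamma_k$ by (2.8), and (2.9) follows from (2.5). If $z_{k-1}\ge4\omega G_k$, then (2.9) follows from

$$z_k(\gamma_k-z_k/2)\ge z_k^2/2-\omega G_kz_k\ge z_k^2/4-\omega^2G_k^2.$$

It remains to exclude the case

$$\ell_k^2>1-4\omega^2\quad\text{and}\quad z_{k-1}<4\omega G_k.\tag{2.10}$$

Suppose that (2.10) holds. Then $\ell_k>0.9$. Since $\|F(x_k)-F(x_{k-1})\|\le z_{k-1}$, we also have $G_{k-1}\le1.4G_k$. Every trial point $w$ of iteration $i\in\{k-1,k\}$ thus satisfies

$$\|F(w)\|\le(2+\omega)G_i\le3G_k.$$

The acceptance of $w_k$ gives $\sigma\|x_k-w_k\|\le\|F(w_k)\|^{1-1/q}\le(3G_k)^{1-1/q}$. Therefore

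$$\sigma(3G_k)^{1/q}\le3L/\ell_k\le4L.\tag{2.11}$$

We claim that $b_{k-1}\ge\rho/7$. If $\alpha_{k-1}<\kappa$, apply (2.6) to the rejected step-length $\alpha_{k-1}/\rho$. Together with (2.11), this gives

$$1-\omega<5(1+\omega)^2b_{k-1}/\rho,$$

and the claim follows from $\omega\le1/10$. If $\alpha_{k-1}=\kappa$, use $\lambda_k\le\Lambda\le(1+\omega)\lambda_{k-1}$ to obtain

$$0.9<\ell_k\le(1+\omega)b_k\le(1+\omega)^2b_{k-1},$$

and the claim follows again.

Now (2.8) and (2.10) imply

$$|\langle u_{k-1},F(x_k)\rangle|\le|\gamma_{k-1}|+z_{k-1}\le\Big(\frac{28}\rho+1.4+4\Big)\omega G_k\le\frac{34\,\omega}{\rho}G_k.$$

The matrix $E_k$ is built with $\hat s=-u_{k-1}$. Hence

$$|\langle F(x_k),E_kF(x_k)\rangle|\le(2\nu+t)\,|\langle u_{k-1},F(x_k)\rangle|\,G_k\le\frac{34\,\omega^2}{\rho}\lambda_kG_k^2.$$

Expanding $\|(\lambda_kI-E_k)F(x_k)\|^2$ and using condition (b), we get

$$\ell_k^2\le b_k^2\Big(1+\frac{68\omega^2}{\rho}+\omega^2\Big)\le\frac{\rho+69\omega^2}{\rho+80\omega^2}=1-\frac{11\omega^2}{\rho+80\omega^2}<1-4\omega^2.$$

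This contradicts (2.10). Thus (2.9) holds, and summing it completes the proof. $\square$

## 3. EXAMPLES OF CYCLING

Our examples belong to the following class.

**Definition 3.1.** For $0<M\le L$, let $\mathcal P_n(M,L)$ be the set of $f\in C^\infty(\mathbb R^n)$ such that $-MI\preceq\nabla^2f\preceq LI$, the only stationary point of $f$ is a global minimizer $x^*$, and the Polyak–Łojasiewicz inequality

$$\|\nabla f(x)\|^2\ge2\mu\big(f(x)-f(x^*)\big),\qquad x\in\mathbb R^n,$$

holds for some $\mu>0$.

On such a function, the gradient method with any fixed step-length in $(0,2/L)$ converges linearly from every starting point [11].

The step (1.3) depends on $F(w_k)$ only through its direction. We therefore place the trial points in a half-space where $f$ is almost constant, and steer the iteration by a small perturbation there. Let $n\ge2$, fix $l>1/L$, and put $Z:=\{x:x^{(1)}\le-l\}$.

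**Definition 3.2.** A function $f_0\in C^\infty(\mathbb R^n)$ is *admissible* if

- the eigenvalues of $\nabla^2f_0$ lie in a compact subinterval of $(-M,L)$;
- $f_0$ is constant on $Z$, and $\partial_1f_0>0$ outside $Z$;
- $\nabla f_0$ is parallel to $e_1$ outside a compact set.

A function $\psi\in C^\infty(\mathbb R^n)$ is a *guide* if it has exactly one stationary point $x^*$, this point lies in $\operatorname{int}Z$, and $\psi(x)=\frac12\|x-x^*\|^2$ both near $x^*$ and outside a compact subset of $\operatorname{int}Z$.

**Lemma 3.1.** *Let $B$ be symmetric with $\|B\|<M$, let $0\le j<M$, and put $\bar x:=\kappa(1+\kappa j)^{-1}e_1$. There is an admissible $f_0$ with $\nabla f_0(x)=e_1+Bx$ near $0$ and $\nabla f_0(\bar x)=\bar x/\kappa$.*

*Proof.* Choose a smooth $\varphi:\mathbb R\to\mathbb R$ with $-M<\varphi'<L$ that vanishes on $(-\infty,-l]$, is positive elsewhere, equals $1$ near $0$, and equals $(1+\kappa j)^{-1}$ on $[\bar x^{(1)},\infty)$. This is possible because the required mean slopes on $[-l,0]$ and $[0,\bar x^{(1)}]$ are $1/l<L$ and $-j>-M$.

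Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Using the standard logarithmic cutoff, put

$$Q(x):=\tfrac12\chi\big(N^{-1}\log(R/\|x\|)\big)\langle Bx,x\rangle,\qquad Q(0):=0.$$

This function vanishes for $\|x\|\ge R$ and equals $\frac12\langle Bx,x\rangle$ near $0$. For $N\ge1$, we have $\nabla Q=O(R)$ and $\nabla^2Q=\chi B+O(1/N)$, uniformly in $x$. For small $R$ and large $N$, take

$$f_0(x):=\int_0^{x^{(1)}}\varphi+Q(x).\qquad\square$$

**Lemma 3.2.** *(i) Let $W_i$ be finitely many distinct points of $\operatorname{int}Z$. Let $A_i$ be smooth near $W_i$, with $\nabla A_i(W_i)\ne0$. There are a guide $\psi$ and constants $K_i>0$ such that $\nabla\psi=K_i\nabla A_i$ near $W_i$.*

*(ii) Let $f_0$ be admissible, $\psi$ a guide, and $X$ a compact set disjoint from $Z$. There are $f\in\mathcal P_n(M,L)$ and $\beta>0$ such that $\nabla f=\nabla f_0$ near $X$ and $\nabla f=\beta\nabla\psi$ on $Z$.*

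*Proof.* (i) Choose $x^*\in\operatorname{int}Z$ different from all $W_i$, and disjoint closed balls about the $W_i$ in $\operatorname{int}Z\setminus\{x^*\}$. Since $n\ge2$, there are smooth paths of rotations $O_i(\cdot)$, constant near $0$ and equal to $I$ near the radius of the $i$th ball, such that

$$O_i(0)^T(W_i-x^*)=K_i\nabla A_i(W_i)\quad\text{for some }K_i>0.$$

Put $\Phi(x):=W_i+O_i(\|x-W_i\|)(x-W_i)$ on the $i$th ball, and $\Phi(x):=x$ elsewhere. This map rotates each sphere about $W_i$ and is a diffeomorphism. Hence $\psi_1:=\frac12\|\Phi-x^*\|^2$ is a guide, with $\nabla\psi_1(W_i)=K_i\nabla A_i(W_i)$.

The function $K_i(A_i-A_i(W_i))-(\psi_1-\psi_1(W_i))$ vanishes at $W_i$ together with its gradient. Multiply it by a cutoff of scale $R$ that equals $1$ near $W_i$, and add the product to $\psi_1$. The gradient changes by $O(R)$, and only near $W_i$. For small $R$, no stationary point is created.

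(ii) Let $\chi$ be a cutoff equal to $1$ near $X$, with compact support $K$ disjoint from $Z$. Put $f:=f_0+\beta(1-\chi)\psi$. For small $\beta>0$, the Hessian bounds hold and $\partial_1f>0$ on $K$. Outside $Z\cup K$,

$$\partial_1f=\partial_1f_0+\beta(x-x^*)^{(1)}>0.$$

On $Z$, we have $\nabla f=\beta\nabla\psi$. Thus $x^*$ is the only stationary point.

Near $x^*$ and outside a compact set, $\langle\nabla f(x),x-x^*\rangle\ge\beta\|x-x^*\|^2$. Hence $f$ is coercive and $x^*$ is its minimizer. By compactness, there is $\beta'>0$ with $\|\nabla f(x)\|\ge\beta'\|x-x^*\|$ for all $x$. Together with $f(x)-f(x^*)\le\frac L2\|x-x^*\|^2$, this gives the Polyak–Łojasiewicz inequality. $\square$

The next lemma allows us to ignore the line search during the construction.

**Lemma 3.3.** *Let $f\in\mathcal P_n(M,L)$. Consider (1.3) with $\alpha_k\equiv\kappa$, using either the TDLP directions or $d_k=-F(x_k)$. Suppose that, for all starting points in a set $V$, the pairs $(x_k,w_k)$ lie in one compact set on which $\langle F(w),x-w\rangle>0$. Put $f_\zeta:=\zeta^2f(\cdot/\zeta)\in\mathcal P_n(M,L)$. Then, for small $\zeta>0$ and all $x_0\in V$, Algorithm 1 with the same rule for the directions, applied to $f_\zeta$ from $\zeta x_0$, never backtracks and generates $\{\zeta x_k\}$.*

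*Proof.* We have $\nabla f_\zeta(\zeta x)=\zeta F(x)$, and $H$ is invariant under scaling. So the fixed-step iteration scales by $\zeta$. The test (2.4) becomes

$$\langle F(w_k),x_k-w_k\rangle\ge\zeta^{1/q}\sigma\|x_k-w_k\|^2\|F(w_k)\|^{1/q}.$$

For small $\zeta$, this inequality holds on the whole compact set. $\square$

As a first use of these lemmas, we show that the constant $2$ in Theorem 2.1 cannot be increased.

**Proposition 3.1.** *If $\kappa L>2$, then Algorithm 1 with $d_k=-F(x_k)$ has a cycle of two nonstationary points for some $f\in\mathcal P_2(L,L)$.*

*Proof.* Apply Lemma 3.1 with $M=L$, $1/L<l<\kappa$, $j=0$ and $B=(2/\kappa)e_2e_2^T$. For small $\tau>0$, the points $x^\pm:=\pm\tau e_2$ have the trial points

$$w^\pm=-\kappa e_1\mp\tau e_2\in\operatorname{int}Z.$$

By Lemma 3.2, we can make $F(w^\pm)$ a positive multiple of $\pm e_2$ without changing $F(x^\pm)$. Then $\langle F(w^\pm),x^\pm-w^\pm\rangle>0$, and (1.3) maps $x^\pm$ to $x^\mp$. Lemma 3.3 completes the proof. $\square$

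We come to the main example. Its iterates take very short steps, nearly orthogonal to the gradient. The matrix $E_k$ does not shrink with the step, and this is what sustains the cycle.

**Theorem 3.1.** *Let $t\le c$, and let $\sigma,\rho,q$ be arbitrary. Suppose that one of the following holds:*

*(a) $L^2\ge r+3r^2$, $\kappa L\Lambda>1$, $n=3$ and $M=L$;*

*(b) $\kappa Lc\ge1$, $n=2$, and $M\in(0,L]$ is arbitrary.*

*Then there are $f\in\mathcal P_n(M,L)$ and a nonempty open set of starting points from each of which TDLP never backtracks and converges to a cycle of three distinct nonstationary points. In particular, $\liminf_{k\to\infty}\|F(x_k)\|>0$.*

*Proof.* **Step 1: the function near the iterates.** Given $B$ and $j$, let $\lambda_*,a_*,D_*$ be the values of $\lambda,a,D$ at $(s,y)=(e_2,Be_2)$. Define $\lambda_{\rm in}$ by $H(e_1,-je_1)e_1=\lambda_{\rm in}e_1$. We choose $B$ and $j$ so that

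$$\lambda_{\rm in}\ne\lambda_*,\qquad\kappa L\min\{\lambda_{\rm in},\lambda_*\}>1,\qquad\theta:=\frac{r+a_*-t}{\lambda_*D_*}\in(-1,1).\tag{3.1}$$

In case (a), $\nu=\sqrt{L^2-r^2}>r$. Take

$$B=\begin{pmatrix}0&0&0\\0&-b&b'\\0&b'&b\end{pmatrix},\qquad b\in(r,2r),\qquad \|B\|^2=b^2+b'^2<L^2,$$

with $(b,b')$ close to $(r,\nu)$. Then $a_*=r-b<0$, $D_*=1$, and $\lambda_*\le\Lambda$ is as close to $\Lambda$ as we wish. Moreover, $|2r-b-t|\le\max\{r,t\}<\lambda_*$.

For $j>r$, we have $\lambda_{\rm in}=c+t+4(j-r)$. Since $L\ge5r/3$, we have $4(L-r)\ge2\nu$. Hence $\lambda_{\rm in}>\Lambda$ for $j<L$ close to $L$, and (3.1) holds.

In case (b), take $B=0$ and $0\le j<\min\{r,M\}$. Then

$$a_*=r,\qquad D_*=1+r,\qquad\lambda_*=c+\frac{2r}{1+r},\qquad\lambda_{\rm in}=c+\frac{t}{1+r-j}.$$

Choose $j$ with $\lambda_{\rm in}\ne\lambda_*$. Since $|2r-t|<c(1+r)+2r$, (3.1) holds again.

Fix $l$ with $1/L<l<\kappa\min\{\lambda_{\rm in},\lambda_*\}$, and take $f_0$ and $\bar x$ from Lemma 3.1. With indices modulo $3$, put

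$$p_1:=0,\qquad p_2:=e_2,\qquad p_3:=2e_2,\qquad(m_1,m_2,m_3):=(1,1,-2),$$

so that $p_{i+1}-p_i=m_ie_2$. Let $P$ be a smooth function with compact support that vanishes near $p_1$ and $p_3$ and equals $\xi^{(2)}-\frac12(\xi^{(1)})^2$ near $p_2$. For $\varepsilon,\tau>0$, put

$$f_1(x):=f_0(x)+\varepsilon\tau^2P(x/\tau).$$

The added term has Hessian $O(\varepsilon)$ and gradient $O(\varepsilon\tau)$, and it is supported in a ball of radius $O(\tau)$ about $0$. For small $\varepsilon$ and $\tau$, the function $f_1$ is therefore admissible, $\nabla f_1(\bar x)=\bar x/\kappa$, and

$$\nabla f_1(\tau\xi)=e_1+\tau\Gamma(\xi)\quad(\|\xi\|\le3),\qquad\Gamma(\xi):=B\xi+\varepsilon\nabla P(\xi).\tag{3.2}$$

Write $\mathcal H(\xi,\xi'):=H(\xi'-\xi,\Gamma(\xi')-\Gamma(\xi))$. For the pair $(p_i,p_{i+1})$, the argument of $H$ is

$$m_i\,(e_2,\ Be_2+\varepsilon_ie_2),\qquad(\varepsilon_1,\varepsilon_2,\varepsilon_3)=(\varepsilon,-\varepsilon,0).$$

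Let $\bar\lambda_i$, $a_i=a_*+\varepsilon_i$ and $D_i$ be the corresponding values in (2.2). Both $\hat s$ and $v$ are orthogonal to $e_1$, so $\mathcal H(p_i,p_{i+1})e_1=\bar\lambda_ie_1$.

For small $\varepsilon$, the $a_i$ have the sign of $a_*$. Then $\bar\lambda_i$ equals $c+2\sqrt{a_i^2+b'^2}$ in case (a), and $c+2a_i/(1+a_i)$ in case (b). Thus the $\bar\lambda_i$ are distinct and close to $\lambda_*$. Consequently,

$$W_{\rm in}:=-\kappa\lambda_{\rm in}e_1,\qquad W_i:=-\kappa\bar\lambda_{i-1}e_1\quad(i=1,2,3)$$

are four distinct points of $\operatorname{int}Z$.

**Step 2: a model iteration and its stability.** Let $\pi$ be the orthogonal projection onto the span of $e_1$ and $e_2$. For $(\xi,\xi')$ near $(p_{i-1},p_i)$ and $\tau$ near $0$, define $S_i(\xi,\xi'):=(\xi',\xi'')$ by

$$\begin{aligned}w&:=\tau\xi'-\kappa\mathcal H(\xi,\xi')\big(e_1+\tau\Gamma(\xi')\big),\qquad\hat w:=\frac{\pi(w-\tau p_{i+1})}{\|\pi(w-\tau p_{i+1})\|},\\ \xi''&:=p_{i+1}+\langle\xi'-p_{i+1},\hat w\rangle\hat w+(I-\pi)\xi'.\end{aligned}\tag{3.3}$$

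These formulas are smooth in $(\xi,\xi',\tau)$, including at $\tau=0$. If $n=3$, the points $\xi'$ and $\xi''$ have the same third coordinate. We consider only pairs with a common third coordinate $z$, and regard $z$ as a parameter. If $n=2$, put $z=0$. Then $S:=S_1\circ S_3\circ S_2$ is a local map of $\mathbb R^4$ that depends smoothly on $(\tau,z)$.

Let $\tau=z=0$. At $(p_{i-1},p_i)$, formula (3.3) gives $w=W_i$ and $\xi''=p_{i+1}$. So $(p_1,p_2)$ is a fixed point of $S$. We claim that, for small $\varepsilon>0$, the derivative of $S$ at this point has spectral radius less than $1$.

We compute $S_i$ to first order in the deviation from $(p_{i-1},p_i)$. Let $h,h',h''$ be the first coordinates of $\xi,\xi',\xi''$, and put $\Delta:=(h'-h)/m_{i-1}$. After dividing the argument of $H$ by $m_{i-1}$, we have

$$\hat s=e_2+\Delta e_1,\qquad v^{(1)}=r\Delta+\frac{\Gamma^{(1)}(\xi')-\Gamma^{(1)}(\xi)}{m_{i-1}}.$$

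By (2.2), the second coordinate of $\mathcal H(\xi,\xi')e_1$ is $-(v^{(1)}+(a_{i-1}-t)\Delta)/D_{i-1}$. Therefore $\hat w=-e_1+\Delta'e_2$, where

$$\Delta'=\theta_{i-1}\Delta+\frac{\Gamma^{(1)}(\xi')-\Gamma^{(1)}(\xi)}{m_{i-1}\bar\lambda_{i-1}D_{i-1}},\qquad\theta_i:=\frac{r+a_i-t}{\bar\lambda_iD_i}.\tag{3.4}$$

It follows that $\xi''=p_{i+1}+(h'+m_i\Delta')e_1$, and so $\Delta'=(h''-h')/m_i$.

Here $\Gamma^{(1)}(\xi)$ equals $-\varepsilon\xi^{(1)}$ near $p_2$ and vanishes near $p_1$ and $p_3$. Thus deviations of the second coordinates have no first-order effect on $\xi''$, and the second coordinate of $\xi''$ is constant to first order. Two eigenvalues of the derivative of $S$ are therefore zero.

For the other two, start from a pair $(\xi_1,\xi_2)$ with first coordinates $h_1,h_2$, and put $\Delta_1:=h_2-h_1$. With $\delta_i:=\varepsilon/(\bar\lambda_iD_i)$, three applications of (3.4) give

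$$\Delta_2=\theta_1\Delta_1-\delta_1h_2,\qquad\Delta_3=\theta_2\Delta_2+\delta_2h_2,\qquad\Delta_4=\theta_3\Delta_3,$$

$$h_5=h_2+\Delta_2-2\Delta_3+\Delta_4.$$

Put $\delta:=\varepsilon/(\lambda_*D_*)$. Since $\theta_i=\theta+O(\varepsilon)$ and $\delta_i=\delta+O(\varepsilon^2)$, the map $(h_2,\Delta_1)\mapsto(h_5,\Delta_4)$ has the matrix

$$T=\begin{pmatrix}1-(3-3\theta+\theta^2)\delta+O(\varepsilon^2)&\theta(1-\theta)^2+O(\varepsilon)\\\theta(1-\theta)\delta+O(\varepsilon^2)&\theta^3+O(\varepsilon)\end{pmatrix}.$$

As $\varepsilon\to0$, its eigenvalues tend to $1$ and to $\theta^3\in(-1,1)$, so they are real for small $\varepsilon$. Furthermore,

$$\begin{aligned}\det(I-T)&=\big[(3-3\theta+\theta^2)(1-\theta^3)-\theta^2(1-\theta)^3\big]\delta+O(\varepsilon^2)\\&=3(1-\theta)\delta+O(\varepsilon^2)>0.\end{aligned}$$

Hence the eigenvalue near $1$ is less than $1$. This proves the claim, and we fix such an $\varepsilon$.

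**Step 3: the function near the trial points.** For $x^{(1)}<0$, let $A(x):=\arctan(x^{(2)}/x^{(1)})$. The gradient $\nabla A(x)$ is nonzero, lies in the span of $e_1$ and $e_2$, and is orthogonal to $x$. On the negative first axis, it is a negative multiple of $e_2$.

By Lemma 3.2(i), there are a guide $\psi$ and $R>0$ with $\nabla\psi=K_im_i\nabla A$ on the closed ball of radius $2R$ about $W_i$. We treat $W_{\rm in}$ in the same way as $W_1$, with its own positive constant, and take the four balls disjoint and inside $\operatorname{int}Z$.

On each ball, add to $\psi$ the function $K_im_i\big(A(x-\tau p_{i+1})-A(x)\big)$ multiplied by a fixed cutoff that is supported in the ball and equals $1$ on the concentric ball of radius $R$. The gradient changes by $O(\tau)$. For small $\tau$, we thus obtain a guide $\psi_\tau$ with

$$\nabla\psi_\tau(w)=K_im_i\nabla A(w-\tau p_{i+1})\qquad(\|w-W_i\|<R).\tag{3.5}$$

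The same formula with $i=1$ holds near $W_{\rm in}$, up to a positive factor.

**Step 4: the actual iteration.** By Step 2, there is a norm on $\mathbb R^4$ in which the derivative of $S$ at the fixed point has norm less than $1$. Hence there are a small closed ball $U$ about $(p_1,p_2)$ in this norm and $\tau_0>0$ such that $S$ is a contraction of $U$ into itself whenever $|\tau|,|z|\le\tau_0$.

We choose $U$, and then $\tau_0$, so small that the following also holds in each of the three steps starting from $U$. The points $\xi$ and $\xi'$ lie within $1/3$ of $p_{i-1}$ and $p_i$, respectively, and

$$\|w-W_i\|<R,\qquad m_i\langle\nabla A(w-\tau p_{i+1}),\xi'-p_{i+1}\rangle>0.\tag{3.6}$$

This is possible because, on the unperturbed cycle, the last expression equals $-m_i^2\langle\nabla A(W_i),e_2\rangle>0$.

For small $\tau\in(0,\tau_0]$, apply Lemma 3.2(ii) to $f_1$, $\psi_\tau$ and $X=\{\bar x\}\cup\{\|x\|\le3\tau\}$. Let $f$ be the resulting function, and run (1.3) with the TDLP directions and $\alpha_k\equiv\kappa$.

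Suppose that $(x_{k-1},x_k)=\tau(\xi,\xi')$ for one of the pairs just described. By (3.2), $w_k$ is the point $w$ in (3.3). By (3.5), the hyperplane through $w_k$ with normal $F(w_k)$ contains $\tau p_{i+1}$. Its direction space is spanned by $\hat w$ and, if $n=3$, by $e_3$. Hence $x_{k+1}=\tau\xi''$. Moreover, by (3.6),

$$\langle F(w_k),x_k-w_k\rangle=\tau\langle F(w_k),\xi'-p_{i+1}\rangle>0.\tag{3.7}$$

It remains to enter $U$. Start at $x_0=\bar x$. Then $w_0=0$ and $F(w_0)=e_1$, so $\langle F(w_0),x_0-w_0\rangle>0$ and $x_1=0$. Since $F(x_1)-F(x_0)=-j(x_1-x_0)$, we obtain $w_1=W_{\rm in}$.

The hyperplane at $w_1$ contains $\tau p_2$, and its unit normal is $-e_2+O(\tau)$. Thus $\langle F(w_1),x_1-w_1\rangle>0$ and $x_2/\tau=p_2+O(\tau)$. These estimates do not depend on the factor $\beta$ of Lemma 3.2. Fix $\tau$ so small that $(x_1,x_2)/\tau\in\operatorname{int}U$.

By continuity, this inclusion and the two strict inequalities persist for all $x_0$ in a small closed ball $V$ about $\bar x$. If $n=3$, then $F(w_1)\perp e_3$, so $x_1/\tau$ and $x_2/\tau$ share a third coordinate $z$. Shrinking $V$ ensures $|z|\le\tau_0$.

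For every $x_0\in V$, the contraction principle now shows that the iterates converge to a cycle of three distinct points. These points lie outside $Z$, so they are not stationary. All the pairs $(x_k,w_k)$ lie in finitely many continuous images of the compact sets $V$ and $U\times[-\tau_0,\tau_0]$. On these images $\langle F(w),x-w\rangle>0$, by (3.7) and the two inequalities above. Lemma 3.3 completes the proof. $\square$

## 4. THE APPLICATION TO THE CHOICE OF THE STEP-LENGTH

Fix $L$ and all parameters except $\kappa$. Let $\kappa^*$ be the supremum of the numbers $\bar\kappa$ such that, for all $\kappa<\bar\kappa$, every run of TDLP succeeds on every function satisfying Assumption 2.1, in every dimension. Define $\kappa^\circ$ in the same way for the method without memory terms, that is, with $d_k=-\lambda_kF(x_k)$. Define $\kappa_M^*$ for TDLP by admitting only $C^2$ functions that also satisfy $\nabla^2f\succeq-MI$.

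**Corollary 4.1.** *Let $t\le c$ and $L^2\ge r+3r^2$, so that $\Lambda=c+2\sqrt{L^2-r^2}$. Then the following assertions hold:*

*(i) $\dfrac1{\sqrt5\,L\Lambda}\le\kappa^*\le\dfrac1{L\Lambda}\le\dfrac{\kappa^\circ}2$;*

*(ii) if $\omega\le1/10$, then $\Lambda\le\dfrac1{\kappa^*L}\le\Lambda\Big(1+\dfrac{40\omega^2}{\rho}\Big)$;*

*(iii) $\kappa^*\le\kappa^*_M\le\dfrac1{cL}$ for every $M\in(0,L]$.*

*In particular, as $c\to\infty$ with the other parameters fixed, $1/(\kappa^*L)=\Lambda+O(1/c)$, and $\kappa_M^*cL\to1$ uniformly in $M\in(0,L]$.*

*Proof.* The upper bounds on $\kappa^*$ and $\kappa^*_M$ follow from Theorem 3.1, and $\kappa^*\le\kappa_M^*$ holds by definition. The bound on $\kappa^\circ$ follows from Theorem 2.1. The lower bounds on $\kappa^*$ follow from Theorem 2.2, where for (i) we use $\Lambda+2\nu+t\le2\Lambda$. Finally, $\omega=O(1/c)$. $\square$

For convex functions with a minimizer, the theorem of [3] needs no restriction on $\kappa$. Part (iii) shows that this freedom is lost as soon as any negative curvature is allowed.

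**Example 4.1.** The experiments in [3, Section 3] use $\kappa=1$, $c=10$, $t=0.1$ and $r=0.01$. With $\nu\le L+r$, our theorems give the following conclusions for these values.

| Method | Range of $L$ | Conclusion | Source |
|---|---|---|---|
| TDLP | $L\le0.085$ | Every run succeeds under Assumption 2.1 | Theorem 2.2(a) |
| TDLP | $L\ge0.1$ | Cycles occur in $\mathcal P_2(M,L)$ for every $M\in(0,L]$ | Theorem 3.1(b) |
| Without memory terms | $L\le0.19$ | Every run succeeds under Assumption 2.1 | Theorem 2.1 |

**Remark 4.1.** In [3], the point (1.3) is further projected onto a closed convex set $\Psi$. No bound on $\kappa$ extends Theorem 2.2 to that setting. Take $\Psi=[0,\infty)$, $f(x)=L\sin x$ and $x_0=0$. Then $w_0<0$, so the method either stops outside $\Psi$ or returns $x_1=x_0$. Yet $F(0)\ne0$, and $\Psi$ contains zeros of $F$.

**Remark 4.2.** The examples concern asymptotic convergence, that is, zero tolerance. The gradient norm on the cycle and the Polyak–Łojasiewicz constant are positive, but they depend on the parameters and may be small.

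## 5. THE CONCLUSION

We studied how far the convergence theorem for the TDLP method extends to unconstrained nonconvex minimization. Along multiples of the negative gradient, the projection step is a descent step below the same constant $2$ as the gradient method, and this constant is optimal. For $t\le c$ and $L^2\ge r+3r^2$, the memory terms reduce the admissible range of $\kappa$ by at least one half: cycles that attract an open set appear as soon as $\kappa L(c+2\sqrt{L^2-r^2})>1$. This bound is sharp within a factor $\sqrt5$, and within $1+O(c^{-2})$ for large $c$. The exact threshold for a fixed $c$ remains open.
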